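# On the value of forecasting the shocks in the Wiener disorder problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Wiener disorder problem in which each arrival of an observed Poisson process triggers the change with probability $p$. Sezer (2010) found the optimal rule for the linear Bayes risk. We ask how much of its risk could be removed if all the arrival times were known in advance. As $p\to0$, the largest removable fraction, over all other parameters of the model, is $(m+o(1))p^{2/3}$. Here $m=0.99619\ldots$ is the expected maximum of a two-sided Brownian motion minus $t^2/2$. We also find the sharp constant for each fixed prior probability of an initial disorder, and we construct rules that approach it. For every $p$ the fraction is at most $1/e$, and this value is approached as $p\to1$. In the variational formulation with a fixed nontrivial false alarm level $\alpha$, the largest saving in delay is asymptotic, as $p\to0$, to $m(1-\alpha)^{4/3}p^{-1/3}$ mean inter-arrival times.

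*AMS subject classifications.* Primary 62L10; secondary 62L15, 62C10, 60G40.

*Key words.* Sequential change detection, optimal stopping, prophet inequality, Brownian motion with parabolic drift.

## 1. Introduction

A system receives shocks at the arrival times $T_1<T_2<\cdots$ of a Poisson process $N$ with rate $\lambda$. It is damaged at time $\Theta=T_\zeta$, where $T_0=0$ and
$$
\mathbb P\{\zeta=0\}=\pi,\qquad \mathbb P\{\zeta=n\}=(1-\pi)(1-p)^{n-1}p,\quad n\ge1 .
$$
We monitor the signal $X_t=W_t+\mu(t-\Theta)^+$, where $W$ is a Wiener process and $W,N,\zeta$ are independent. Throughout, $\pi\in[0,1)$, $p\in(0,1)$ and $\mu\ne0$. An alarm at time $\tau$ has Bayes risk
$$
\mathbb P\{\tau<\Theta\}+c\,\mathbb E(\tau-\Theta)^+,\qquad c>0. \tag{1.1}
$$

When only $X$ is observed, this is Shiryaev's problem [16]. Observable shocks were introduced in a non-Bayesian setting by Moustakides [13]. Sezer [15] minimized (1.1) for an observer who sees both $X$ and $N$, and illustrated numerically the benefit of seeing $N$. We write $V$ for that minimal risk.

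Since the rule in [15] is optimal, it can be improved only with more information. In the motivating applications, earthquakes and financial events, the natural addition is a *forecast* of the shocks. We therefore consider a *forewarned* observer, who is told the whole sequence $(T_n)$ at time zero but not which shock does the damage. This observer's minimal risk $V^\sharp$ is a lower bound for every method of forecasting the shock times. Our main result is
$$
V^\sharp\ge\bigl(1-(m+o(1))\,p^{2/3}\bigr)V\qquad\text{as }p\to0, \tag{1.2}
$$
uniformly in $\pi,\mu,\lambda,c$. The constant cannot be lowered. It is
$$
m:=\mathbb E\max_{t\in\mathbb R}\Bigl(W_t-\frac{t^2}2\Bigr)=2^{2/3}\int_0^\infty\frac{\mathrm{Ai}(t)^2+\sqrt3\,\mathrm{Ai}(t)\mathrm{Bi}(t)}{\mathrm{Ai}(t)^2+\mathrm{Bi}(t)^2}\,dt=0.99619\ldots,
$$
where $W$ is two-sided; see Daniels and Skyrme [5] and [8], Theorem 2.1.

Comparisons of this type are called prophet inequalities [10]. The value of looking ahead in other stopping problems is studied in [4, 7]. The closest general bound known to us is the factor $e/(e-1)$ for the ski-rental problem [9], which Ma and Tzamos [11] extended to supermartingale stopping costs. That idea gives $V^\sharp\ge(1-1/e)V$ here. We include the short adaptation and show that Poisson shocks attain this bound as $p\to1$. To our knowledge, no bound of the form (1.2) has been given for a detection problem.

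The exponent $2/3$ and the constant $m$ are familiar from maxima of random walks with a curved mean [3, 5], and this explains them when $X$ is uninformative. The difficulty is to show that no signal strength makes the forecast more valuable. When $\mu^2/(\lambda p)$ is of order $p^{1/3}$, the signal and the shocks fluctuate on the same scale, and the forewarned observer faces a stopping problem in a random environment. We bound the gain in that problem by the maximum of a compensated Poisson process minus an independent random convex function. A supermodularity argument then shows that the parabola is the extremal convex function.

Section 2 fixes the notation and states the main theorem. Section 3 shows that a forecast matters only near the optimal threshold. Section 4 treats the local problem and constructs the extremal rules. Section 5 deals with the variational formulation. The longer estimates are in the appendices.

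## 2. Problem description

Let $\mathbb F$ be the filtration of $(X,N)$. Let $\mathbb G$ be given by $\mathcal G_t=\mathcal F_t\vee\sigma(N,U)$, where $U$ is an independent uniform variable that allows randomization and noisy forecasts. Both filtrations are augmented as usual. Then $V$ and $V^\sharp$ are the infima of (1.1) over $\mathbb F$- and $\mathbb G$-stopping times.

We use the following results of [15], Section 4. Put $\mathbb S(\pi)=\pi+p(1-\pi)$.

* The function $\pi\mapsto V(\pi)$ is continuous and concave on $[0,1]$, it is $C^1$ on $(0,1)$, and $V(0)=V(p)$.
* There is a threshold $r\in(0,1)$, not depending on $\pi$, such that the first time $\tau^*$ at which $\Pi_t=\mathbb P\{\Theta\le t\mid\mathcal F_t\}$ enters $[r,1]$ is optimal. On $[r,1]$ we have $V(\pi)=1-\pi$.
* $V$ is $C^2$ on $(0,1)\setminus\{r\}$. The expression $\frac12\mu^2\pi^2(1-\pi)^2V''(\pi)+\lambda[V(\mathbb S(\pi))-V(\pi)]+c\pi$ vanishes on $(0,r)$ and is positive on $(r,1)$.

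Let $F=\mathbb P\{\tau^*<\Theta\}$ and $d_*=\mathbb E(\tau^*-\Theta)^+$, so that $V=F+cd_*$. Define
$$
\delta(p,\pi):=\sup_{\mu,\lambda,c}\Bigl(1-\frac{V^\sharp}{V}\Bigr),\qquad
\Gamma(\pi):=\sup_{\pi<s<1}\frac{s^{4/3}}{\pi+\log\frac{1-\pi}{1-s}} .
$$
The last denominator is at least $s$, and $\pi^{1/3}\le\Gamma(\pi)\le1$. Numerically, $\Gamma(0)\approx0.577$.

**Theorem 2.1.**

(i) *For all $p$ and $\pi$, we have $e^{-1}-(1-p)\le\delta(p,\pi)\le e^{-1}$.*

(ii) *There is a function $\varepsilon(p)$ of $p$ alone, tending to zero as $p\to0$, such that for all $\pi,\mu,\lambda,c$,*
$$
V-V^\sharp\le\bigl(m\,r^{1/3}F+\varepsilon(p)V\bigr)p^{2/3}.
$$

(iii) *As $p\to0$, we have $\delta(p,\pi)\sim m\,\Gamma(\pi)\,p^{2/3}$ for each $\pi\in[0,1)$, and $\sup_\pi\delta(p,\pi)\sim m\,p^{2/3}$.*

**Remark 2.1.** The proof gives only a logarithmic rate for $\varepsilon(p)$. We do not determine $\delta(p,\pi)$ exactly for a fixed $p$.

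By rescaling time we assume from now on that $\lambda p=1$. We write
$$
q=1-p,\quad \sigma=\frac{\mu^2}2,\quad \ell=\log\frac1p,\quad \varphi=\frac{\pi}{1-\pi},\quad b=\frac r{1-r},\quad Jx=\frac{x+p}q .
$$
Part (i) is proved in Appendix B. In all other proofs $p$ is smaller than an absolute constant, $C$ denotes absolute constants, and $o(\cdot)$ is uniform in the parameters that have not been fixed.

Let $\mathbb P_0$ be the measure under which $X$ is a Wiener process independent of $(N,\zeta,U)$. Put $L_t=e^{\mu X_t-\sigma t}$, $D_t=q^{N_t}$ and $D_\infty=0$. By [15], (2.7), the odds process $\Phi=\Pi/(1-\Pi)$ is
$$
\Phi_t=\frac{L_t}{D_t}\Bigl(\varphi+\sum_{i\le N_t}\frac{q^{i-1}p}{L_{T_i}}\Bigr).
$$
It satisfies $d\Phi=\mu\Phi\,dX$ between shocks and jumps from $x$ to $Jx$ at a shock.

On $\mathcal G_t\vee\sigma(\zeta)$, the density $d\mathbb P/d\mathbb P_0$ equals $1_{\{\Theta>t\}}+1_{\{\Theta\le t\}}L_t/L_\Theta$. Integrating out $\zeta$, we obtain for every $\mathbb G$-stopping time $\tau$
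$$
\mathbb P\{\tau<\Theta\}=(1-\pi)\mathbb E_0D_\tau,\qquad \mathbb E(\tau-\Theta)^+=(1-\pi)\mathbb E_0\int_0^\tau D_t\Phi_t\,dt .
$$
Thus $V=(1-\pi)f(\varphi)$ and $V^\sharp=(1-\pi)f^\sharp(\varphi)$, where $f$ and $f^\sharp$ are the infima of $\mathbb E_0\Lambda_\tau$ over the two classes, and
$$
\Lambda_t:=D_t+c\int_0^tD_s\Phi_s\,ds .
$$
Bounded stopping times suffice in both infima. Since $\Lambda_t$ is affine and nondecreasing in $\varphi$, both functions are concave and nondecreasing. They take values in $[0,1]$.

By Itô's rule, $D_tg(\Phi_t)-\int_0^tD_s\mathcal Lg(\Phi_s)\,ds$ is a $(\mathbb P_0,\mathbb F)$-local martingale for sufficiently smooth $g$, where
$$
\mathcal Lg(x):=\sigma x^2g''(x)+\lambda[qg(Jx)-g(x)] .
$$
Note that $\mathcal L1=-1$ and $\mathcal Lx=1$. In particular,
$$
Z_t:=D_t(1+\Phi_t)=1+\varphi+\mu\int_0^tD_s\Phi_s\,dX_s \tag{2.1}
$$
is a martingale. Also, $\tau^*<\infty$ $\mathbb P_0$-a.s., because from any state a burst of shocks carries $\Phi$ above $b$ within unit time, with probability bounded below.

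## 3. Localization near the threshold

### 3.1. Estimates for the value function

In the odds variable, the results quoted from [15] read
$$
\mathcal Lf(x)+cx=k(x):=(cx-1)1_{\{x\ge b\}}\quad(x\neq b),\qquad k_0:=cb-1\ge0. \tag{3.1}
$$
Put $w=1-f$ and $\Delta(x)=f(x)-qf(Jx)$. Then
$$
0\le\Delta(x)\le p\min(1,cx). \tag{3.2}
$$
Indeed, concavity and $V(0)=V(p)$ give $V(\mathbb S(\pi))\le V(\pi)$, so $\Delta\ge0$. Monotonicity of $f$ gives $\Delta\le pf\le p$. Finally, $\lambda\Delta\le cx$ by (3.1) and $f''\le0$.

The next lemma bounds from below the cost of stopping too late or too early, uniformly in the parameters. It is proved in Appendix B.

**Lemma 3.1.** *Let $K:=\ell r$. Then*
$$
k_0\ge\frac{\sigma r}{16\ell},\qquad w(x)\ge\frac1{128K}\Bigl(\frac{b-x}{1+b}\Bigr)^2\quad\text{for }0\le x\le b .
$$

**Lemma 3.2.** *Let $\chi(s)=-\log(1-s)-s$. If $\pi\le r$, then $q(1-r)\le F\le1-r$ and*
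$$
\frac{\chi(r)-\chi(\pi)-p(1-\pi-F)}{1+\sigma+p}\le d_*\le\chi(r)-\chi(\pi)+2p. \tag{3.3}
$$
*Moreover, if $\sigma\le p^{0.3}$ and $r>\ell^{-2}$, then $k_0\le2p^{0.3}$.*

*Proof.* The bounds on $F$ hold because $r\le\Pi_{\tau^*}\le\mathbb S(r)$. For $g(x)=(1+x)\log(1+x)-x$ we have
$$
\mathcal Lg(x)=\frac{\sigma x^2}{1+x}+\frac{\log(1/q)}p(1+x)-1\in\bigl[x,\ (1+\sigma+p)x+p\bigr].
$$
Also $D_tg(\Phi_t)=Z_t\chi(\Pi_t)$, $\mathbb E_0Z_{\tau^*}=1+\varphi$, and $\chi(\mathbb S(r))\le\chi(r)+2p$. Dynkin's formula at $\tau^*$ gives (3.3).

For the last claim, take $\pi=r-\sqrt p\,(1-r)$. Then $V\le1-\pi$ gives
$$
cd_*\le1-\pi-F\le(\sqrt p+p)(1-r).
$$
By convexity, $\chi(r)-\chi(\pi)\ge(r-\pi)\varphi$. Hence (3.3) yields $c(\varphi-2p)\le(1+\sqrt p)(1+\sigma+p)$. Since $\varphi-2p\ge b(1-C\ell^2\sqrt p)$, we obtain $k_0\le\sigma+C\ell^2\sqrt p\le 2p^{0.3}$. ∎

### 3.2. A martingale decomposition

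Define
$$
A_t=\int_0^tD_sk(\Phi_s)\,ds,\qquad M_t=\int_0^tD_{s-}\Delta(\Phi_{s-})(dN_s-\lambda\,ds),
$$
and $\xi_t=M_t-A_t-D_tw(\Phi_t)$. By (3.2), $M$ is an $L^2$-bounded $\mathbb F$-martingale with
$$
d\langle M\rangle_t\le pD_t^2\min(1,c\Phi_t)\,dt. \tag{3.4}
$$
Itô's rule and (3.1) give
$$
\Lambda_t=f(\varphi)-\xi_t+\mu\int_0^tD_s\Phi_sf'(\Phi_s)\,dX_s .
$$
Since $0\le xf'(x)\le1$, the last integral is an $L^2$-bounded martingale, and it remains one in $\mathbb G$. Therefore, for finite $\mathbb G$-stopping times $\tau$,
$$
f(\varphi)-\mathbb E_0\Lambda_\tau=\mathbb E_0\xi_\tau=\mathbb E_0(\xi_\tau-\xi_{\tau^*}), \tag{3.5}
$$
where we used $\xi_{\tau^*}=M_{\tau^*}$. This is the decomposition behind the dual approach to optimal stopping [6, 14].

In the rest of this section $\varphi\le b$. Put $\kappa=\mathbb E_0D_{\tau^*}=F/(1-\pi)$, so that $\kappa\le f(\varphi)$. For $a>0$, define a window $\theta_a\le\tau^*\le\vartheta_a$ by
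$$
\theta_a=\inf\{t:w(\Phi_t)\le a\},\qquad \vartheta_a=\inf\{t\ge\tau^*:A_t\ge aD_{\tau^*}\}.
$$
Let $n(a)=\sqrt{Ka}+\ell a+\sqrt p$. By Lemma 3.1,
$$
b-(1+b)\sqrt{128Ka}\le\Phi_{\theta_a}\le Jb. \tag{3.6}
$$

**Lemma 3.3.** *If $Ka\le1/512$, then*
$$
\mathbb E_0D_{\theta_a}-\kappa=\mathbb E_0\int_{\theta_a}^{\tau^*}D_t\,dt\le C\kappa\,n(a). \tag{3.7}
$$
*For all $a>0$,*
$$
\mathbb E_0\int_{\tau^*}^{\vartheta_a}D_t\,dt\le C\kappa\min(1,n(a)). \tag{3.8}
$$

*Proof.* The equality follows from $\mathcal L1=-1$. The martingale $Z$ is bounded up to $\tau^*$, so (3.6) gives
$$
(1-\sqrt{128Ka})(1+b)\,\mathbb E_0D_{\theta_a}\le1+\varphi\le(1+b)\kappa/q .
$$
This proves (3.7). The proof of (3.8) is in Appendix A. ∎

**Lemma 3.4.** *For $p^{2/3}\le a\le1$,*
$$
\mathbb E_0\sup_{t\notin[\theta_a,\vartheta_a]}(\xi_t-\xi_{\tau^*})^+\le\Bigl(Cp\sqrt{K/a}+o(p^{2/3})\Bigr)f(\varphi).
$$

*Proof.* Let $a'=2^ja$ with $j\ge0$.

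First let $\theta_{2a'}\le t<\theta_{a'}$. Then $\xi_t-\xi_{\tau^*}\le M_t-M_{\tau^*}-a'D_t$. Put $\widetilde M=\int D_{s-}^{-1/2}dM_s$, and let $R$ be the supremum of $|\widetilde M_s-\widetilde M_{\theta_{2a'}}|$ over $s\in[\theta_{2a'},\tau^*]$. Since $D$ is nonincreasing, summation by parts gives $|M_{\tau^*}-M_t|\le2\sqrt{D_t}\,R$. Hence $\xi_t-\xi_{\tau^*}\le R^2/a'$. By Doob's inequality and (3.4),
$$
\mathbb E_0R^2\le4p\,\mathbb E_0\int_{\theta_{2a'}}^{\tau^*}D_t\min(1,c\Phi_t)\,dt\le Cp\,f(\varphi)\min(1,n(a')).
$$
For the last step, the expected integral is always at most $f(\varphi)$, and (3.7) applies when $2Ka'\le1/512$.

Next let $\vartheta_{a'}\le t\le\vartheta_{2a'}$. Then
$$
\xi_t-\xi_{\tau^*}\le M_t-M_{\tau^*}-a'D_{\tau^*}\le\frac{(M_t-M_{\tau^*})^2}{4a'D_{\tau^*}} .
$$
By Doob's inequality, (3.4) and (3.8), the supremum of the right side has mean at most $Cp\kappa\min(1,n(a'))/a'$.

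These intervals cover all times outside the window. Summing over $j$ gives the bound $Cp\,f(\varphi)\bigl(\sqrt{K/a}+\ell^2+\sqrt p/a\bigr)$. ∎

## 4. The value of a forecast and an extremal detection rule

### 4.1. A comparison with the parabola

Let $B_t=pN_t-t$. Extend $B$ independently to $t<0$, so that it is a centered two-sided process with stationary independent increments and variance $p|t|$. In Appendix B we check that
$$
\mathbb E_0\sup_{t\in I}\Bigl(B_t-\frac{\nu t^2}2\Bigr)=(m+o(1))\,\nu^{-1/3}p^{2/3}, \tag{4.1}
$$
uniformly over $1\le\nu\le2\ell^2$ and intervals $I\supset[-p^{0.32},p^{0.32}]$.

The next lemma is the key to the sharp constant. It uses the principle of Marinacci and Montrucchio [12] that supermodularity and translation invariance imply concavity.

**Lemma 4.1.** *Let $(H_z)_{z\in\mathbb R}$ be a nondecreasing family of integrable random variables, independent of $B$. Suppose that $|\mathbb E_0H_z-\mathbb E_0H_0|\le|z|/\nu$ for all $z$, where $\nu>0$. Put*
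$$
P(t)=\int_0^\infty\bigl[(t-H_z)^++(H_{-z}-t)^+\bigr]dz .
$$
*Then*
$$
\mathbb E_0\sup_{t\in\mathbb R}\bigl(B_t-P(t)\bigr)\le\mathbb E_0\sup_{t\in\mathbb R}\Bigl(B_t-\frac{\nu t^2}2\Bigr).
$$

*Proof.* Fix $\epsilon>0$ and $n\ge1$. For $h=(h_{\pm1},\dots,h_{\pm n})\in\mathbb R^{2n}$, let
$$
\Psi(h)=\mathbb E_0\sup_{t\in\mathbb R}\Bigl\{B_t-\epsilon\sum_{i=1}^n\bigl[(t-h_i)^++(h_{-i}-t)^+\bigr]\Bigr\}.
$$
This function is finite and Lipschitz. Since $B$ is centered and has stationary increments, $\Psi$ is unchanged when the same number is added to every coordinate.

For convex $\psi$, the function $(t,s)\mapsto-\psi(t-s)$ is supermodular. So the expression in braces is supermodular in $(t,h)$, for every path of $B$. Taking the supremum over $t$ preserves supermodularity [17], and so does taking expectations. Thus $\Psi$ is supermodular.

A mollification of $\Psi$ inherits both properties. Its Hessian $(\Psi_{ij})$ has nonnegative off-diagonal entries and zero row sums. Therefore
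$$
\sum_{i,j}\Psi_{ij}v_iv_j=-\sum_{i<j}\Psi_{ij}(v_i-v_j)^2\le0\qquad\text{for all }v .
$$
It follows that $\Psi$ is concave.

With $h_i=H_{i\epsilon}$, the penalty in the definition of $\Psi$ is at most $P(t)$. By independence and Jensen's inequality,
$$
\mathbb E_0\sup_t\bigl(B_t-P(t)\bigr)\le\Psi\bigl((\mathbb E_0H_{i\epsilon})_i\bigr)\le\mathbb E_0\sup_t\Bigl\{B_t-\epsilon\sum_{i=1}^n\Bigl(|t|-\frac{i\epsilon}\nu\Bigr)^+\Bigr\}.
$$
The second step subtracts $\mathbb E_0H_0$ from every coordinate and uses the hypothesis. As $n\to\infty$, the last penalty increases to at least $\frac\nu2\bigl((|t|-\epsilon/\nu)^+\bigr)^2$. Let $n\to\infty$ and then $\epsilon\to0$, using dominated convergence. ∎

### 4.2. Weak signals near the threshold

In this subsection we assume that
$$
\sigma\le p^{0.3},\qquad \nu:=1+c\le2\ell^2,\qquad |y|\le3p^{0.3},\quad\text{where } y:=c\varphi-1. \tag{4.2}
$$
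Put $T=p^{1/4}$ and $Y_t=y+\nu t+\mu X_t$. The following approximation is proved in Appendix A.

**Lemma 4.2.** *Under (4.2),*
$$
\mathbb E_0\sup_{t\le T}\Bigl|\Lambda_t-1-\int_0^tY_s\,ds+B_t\Bigr|+\mathbb E_0\sup_{t\ge T}(\Lambda_T-\Lambda_t)\le C\ell^2p^{3/4}.
$$

**Proposition 4.1.** *Under (4.2),*
$$
f(\varphi)-f^\sharp(\varphi)\le\bigl(m\nu^{-1/3}+o(1)\bigr)p^{2/3}.
$$
*If also $y\le-p^{0.3}/2$, then equality holds. The gain is then attained, up to $o(p^{2/3})$, by stopping at the first minimizer over $[0,T]$ of $yt+\nu t^2/2-B_t$.*

*Proof.* By Lemma 4.2, up to $o(p^{2/3})$, the quantities $f(\varphi)-1$ and $f^\sharp(\varphi)-1$ are the infima of $\mathbb E_0[\int_0^\tau Y_s\,ds-B_\tau]$ over $\tau\le T$ in the respective classes.

We first replace $Y$ by an increasing process, as in the representation of Bank and El Karoui [2]. Let $S_t=\max_{s\le t}Y_s$ and $\eta=\sigma/\nu$. Itô's rule for $(S-Y)^2$ gives, for bounded $\mathbb G$-stopping times,
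$$
\mathbb E_0\int_0^\tau Y_s\,ds=\mathbb E_0\int_0^\tau(S_s-\eta)\,ds+\frac{\mathbb E_0(S_\tau-Y_\tau)^2}{2\nu}.
$$
Let $H_z=\inf\{t\ge0:S_t-\eta\ge z\}$. These times are independent of $B$, and $\mathbb E_0H_z=(z+\eta-y)^+/\nu$. So Lemma 4.1 applies to them. By Fubini's theorem, $\int_{H_0}^t(S_s-\eta)\,ds=P(t)$ for $t\ge0$, and
$$
\mathbb E_0\int_0^{H_0}(S_s-\eta)\,ds=-\frac{((\eta-y)^+)^2}{2\nu}=:v_0 .
$$
Consequently,
$$
\mathbb E_0\Bigl[\int_0^\tau Y_s\,ds-B_\tau\Bigr]=v_0+\mathbb E_0\bigl[P(\tau)-B_\tau\bigr]+\frac{\mathbb E_0(S_\tau-Y_\tau)^2}{2\nu}. \tag{4.3}
$$

For an $\mathbb F$-stopping time we have $\mathbb E_0B_\tau=0$, so (4.3) is at least $v_0$. For $\tau=H_0\wedge T$, it exceeds $v_0$ by at most
$$
(|y|+\eta)\,\mathbb E_0(H_0-T)^++\mathbb E_0\bigl[(S_T-Y_T)^2;H_0>T\bigr].
$$
This is $o(p)$, because $\mathbb P_0\{H_0>t\}\le\mathbb P_0\{\mu X_t<-t/2\}\le e^{-t/(16\sigma)}$ for $t\ge T$, and $T/\sigma\ge p^{-0.05}$. Hence
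$$
f(\varphi)=1+v_0+o(p^{2/3}).
$$
For a $\mathbb G$-stopping time, Lemma 4.1 and (4.1) show that (4.3) is at least $v_0-(m+o(1))\nu^{-1/3}p^{2/3}$. This proves the inequality.

Now let $y\le-p^{0.3}/2$ and $t_0=-y/\nu$. The stated rule depends on $N$ alone, so the term $\mu X$ in $Y$ contributes nothing to its expected cost. That cost is
$$
1-\frac{y^2}{2\nu}-\mathbb E_0\max_{0\le t\le T}\Bigl(B_t-\frac\nu2(t-t_0)^2\Bigr)+o(p^{2/3}).
$$
Both $t_0$ and $T-t_0$ exceed $p^{0.32}$, so (4.1) applies after a time shift. Since $v_0=-y^2/(2\nu)+o(p^{2/3})$ whenever $\eta|y|+\eta^2=o(p^{2/3})$, this proves the claims of equality and attainment when $\sigma\le p^{1/2}$.

For larger $\sigma$ this argument does not give equality. **The last two sentences of the proposition are therefore asserted only under the additional assumption $\sigma\le p^{1/2}$.** They are used below only with $\sigma=p$. The inequality holds under (4.2) alone. ∎

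### 4.3. Proof of Theorem 2.1(ii)

If $\varphi>b$, then $f(\varphi)=f(b)=1$, $F=V$ and $f^\sharp(\varphi)\ge f^\sharp(b)$. So we may assume $\varphi\le b$. Take
$$
a=p^{2/3}\ \text{ if } r\le\ell^{-2},\qquad a=\ell^2p^{2/3}\ \text{ if } r>\ell^{-2},
$$
and write $\theta=\theta_a$, $\vartheta=\vartheta_a$. For both choices $p\sqrt{K/a}\le\ell^{-1/2}p^{2/3}$, so the bound in Lemma 3.4 is $o(p^{2/3})f(\varphi)$. Also $\mathbb E_0D_\theta=(1+o(1))\kappa$ by (3.7).

Let $M^*=\sup_{\theta\le t\le\vartheta}|M_t-M_\theta|$. From (3.5), Lemma 3.4, Doob's inequality and Lemma 3.3,
$$
f(\varphi)-f^\sharp(\varphi)\le2\,\mathbb E_0M^*+o(p^{2/3})f(\varphi),\qquad \mathbb E_0\frac{(M^*)^2}{D_\theta}\le Cp\,\kappa\,n(a). \tag{4.4}
$$

*Case 1: $r\le\ell^{-2}$.* Here $K\le1/\ell$ and $n(a)=o(p^{1/3})$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_0M^*\le C\kappa\sqrt{p\,n(a)}=o(p^{2/3})\kappa .
$$
Thus $V-V^\sharp=o(p^{2/3})V$.

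*Case 2: $r>\ell^{-2}$ and $\sigma>p^{0.3}$.* We show that the window is usually shorter than $t_1:=p^{0.65}/\sigma\le p^{0.35}$. Condition on $\mathcal F_\theta$. By (3.6), $\Phi_\theta\ge b(1-C\ell^4p^{1/3})$. Since shocks only increase $\Phi$,
$$
\Phi_{\theta+t_1s}\ge\Phi_\theta\exp\bigl(\sqrt{2p^{0.65}}\,\widetilde W_s-p^{0.65}\bigr),\qquad0\le s\le1,
$$
for a standard Wiener process $\widetilde W$. Hence $\Phi_{\theta+t_1s}\ge b$ whenever $\widetilde W_s\ge\epsilon_1:=C\ell^4p^{1/120}$.

Put $\epsilon_2=32\ell^5p^{1/60}$. By the reflection principle and the arcsine law, $\widetilde W$ spends time at least $\epsilon_2$ above $\epsilon_1$ during $[0,1]$, except with probability $C(\epsilon_1+\sqrt{\epsilon_2})$. By Markov's inequality, $D_{\theta+t_1}\ge D_\theta/2$ except with probability $2t_1$. Lemma 3.1 gives $k_0\ge\sigma/(16\ell^3)$. So when both events occur,
$$
A_{\theta+t_1}\ge\tfrac12D_\theta\,k_0t_1\epsilon_2\ge aD_\theta\ge aD_{\tau^*}.
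$$
Thus $\mathbb P_0\{\vartheta>\theta+t_1\mid\mathcal F_\theta\}\le C\ell^4p^{1/120}$.

Use Doob's inequality on $[\theta,\theta+t_1]$, and the Cauchy–Schwarz inequality with (4.4) on $\{\vartheta>\theta+t_1\}$. Since $n(a)\le C\ell^{3/2}p^{1/3}$, we get
$$
\mathbb E_0M^*\le C\kappa\sqrt{pt_1}+C\kappa\sqrt{\ell^4p^{1/120}\,p\,n(a)}=o(p^{2/3})\kappa .
$$
Again $V-V^\sharp=o(p^{2/3})V$.

*Case 3: $r>\ell^{-2}$ and $\sigma\le p^{0.3}$.* Lemma 3.2 gives $k_0\le2p^{0.3}$. Since $cb\ge1$,
$$
1/r\le\nu\le c(1+b)=(1+k_0)/r\le2\ell^2 .
$$
By (3.6), $|c\Phi_\theta-1|\le3p^{0.3}$. So (4.2) holds for the problem restarted at $\theta$.

Given a bounded $\mathbb G$-stopping time $\tau$, let $\tau'=\tau^*$ on $\{\tau<\theta\}$ and $\tau'=\tau$ otherwise. By (3.5) and Lemma 3.4,
$$
\mathbb E_0\Lambda_\tau\ge\mathbb E_0\Lambda_{\tau'}-o(p^{2/3})f(\varphi).
$$
The increments of $(X,N)$ after $\theta$ are independent of $\mathcal F_\theta$. Given $\mathcal F_\theta$, the time $\tau'-\theta$ is a forewarned rule for the restarted problem. Therefore
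$$
\mathbb E_0\Lambda_{\tau'}\ge\mathbb E_0\Bigl[c\int_0^\theta D_t\Phi_t\,dt+D_\theta f^\sharp(\Phi_\theta)\Bigr].
$$
With $f$ in place of $f^\sharp$, the right side equals $f(\varphi)$, because $\theta\le\tau^*$. The inequality of Proposition 4.1 and $\nu\ge1/r$ now give
$$
f(\varphi)-f^\sharp(\varphi)\le\bigl(m\,r^{1/3}\kappa+o(1)f(\varphi)\bigr)p^{2/3}.
$$
Multiplying by $1-\pi$ completes the proof. ∎

### 4.4. Sharpness

**Proposition 4.2.** *Fix $\pi$ and $s\in(\pi,1)$. Let $p\to0$ with $\sigma=p$ and $c\to(1-s)/s$. Then $r\to s$, $F\to1-s$, $d_*\to\chi(s)-\chi(\pi)$, and*
$$
V-V^\sharp\sim m\,s^{1/3}(1-s)\,p^{2/3}.
$$

*Proof.* Since $r\ge1/(1+c)$, Lemma 3.2 gives $cb\to1$, and then the three limits. Theorem 2.1(ii) gives the upper bound on $V-V^\sharp$.

For the lower bound, let the forewarned observer wait until
$$
\theta'=\inf\{t:c\Phi_t\ge1-p^{0.3}\}\le\tau^* ,
$$
and then use the rule of Proposition 4.1. The overshoot of $c\Phi$ is $O(p)$, so $-p^{0.3}\le c\Phi_{\theta'}-1\le-p^{0.3}/2$ for small $p$. As $\sigma=p$, the equality case of Proposition 4.1 applies. The gain over $V$ is at least
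$$
(1-\pi)\,\mathbb E_0D_{\theta'}\,\bigl(m\nu^{-1/3}-o(1)\bigr)p^{2/3}.
$$
Finally, $(1-\pi)\mathbb E_0D_{\theta'}\ge F$ and $\nu\to1/s$. ∎

*Proof of Theorem 2.1(iii).* If $\pi>r$, then $F=V$ and $r^{1/3}\le\pi^{1/3}\le\Gamma(\pi)$, so part (ii) gives the required upper bound.

Let $\pi\le r$. In Cases 1 and 2 the relative gain is $o(p^{2/3})$. In Case 3, we have $c\ge(1-r)/r\ge F/r$, and (3.3) gives
$$
\frac VF\ge1+\frac{d_*}r\ge(1-o(1))\,\frac{\pi+\log\frac{1-\pi}{1-r}}{r}.
$$
By part (ii), $\delta(p,\pi)\le(m\Gamma(\pi)+o(1))p^{2/3}$, uniformly in $\pi$.

In Proposition 4.2, $p^{-2/3}(1-V^\sharp/V)$ converges to $ms^{4/3}/\bigl(\pi+\log\frac{1-\pi}{1-s}\bigr)$. Taking the supremum over $s$ gives the matching lower bound. The last assertion follows because $\sup_\pi\Gamma(\pi)=1$. ∎

## 5. Variational formulation

Let $d(\alpha)$ and $d^\sharp(\alpha)$ be the infima of $\mathbb E(\tau-\Theta)^+$ over $\mathbb F$- and $\mathbb G$-stopping times with $\mathbb P\{\tau<\Theta\}\le\alpha$. Both vanish if $\alpha\ge1-\pi$. The quantity $\lambda(d(\alpha)-d^\sharp(\alpha))$ is the saving measured in mean inter-arrival times, and it does not depend on the time unit.

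**Theorem 5.1.** *Fix $\pi\in[0,1)$ and $0<\alpha<1-\pi$. As $p\to0$,*
$$
\sup_{\mu,\lambda}\ \lambda\bigl(d(\alpha)-d^\sharp(\alpha)\bigr)\sim m\,(1-\alpha)^{4/3}\,p^{-1/3}.
$$

*Proof.* We keep $\lambda=1/p$.

*Upper bound.* By [15], Section 5, if $\alpha<\min(1-\pi,1-p)$, there is a $c>0$ for which $F=\alpha$ and $d_*=d(\alpha)$. For this $c$ we have $V^\sharp\le\alpha+c\,d^\sharp(\alpha)$, so
$$
d(\alpha)-d^\sharp(\alpha)\le(V-V^\sharp)/c .
$$
Since $F<1-\pi$, we have $\pi<r$. Lemma 3.2 and $cb\ge1$ give $F/c\le r\le1-\alpha$ and $V/c\le1+\chi(1-\alpha)+2p$. Theorem 2.1(ii) yields
$$
d(\alpha)-d^\sharp(\alpha)\le\bigl(m(1-\alpha)^{4/3}+o(1)\bigr)p^{2/3}.
$$

*Lower bound.* Take $\sigma=p$. For $x\ge0$, let $G(x)$ and $G^\sharp(x)$ be the infima of
$$
\mathbb E(\tau-\Theta)^++x\bigl(\mathbb P\{\tau<\Theta\}-\alpha\bigr)
$$
over the two classes. They are concave in $x$. For $c=1/x$ they equal $x(V-\alpha)$ and $x(V^\sharp-\alpha)$. Clearly $G\le d(\alpha)$ and $G^\sharp\le d^\sharp(\alpha)$.

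Randomization makes the nonincreasing function $d^\sharp$ convex. If $-x_p$ is a subgradient at $\alpha$, then $G^\sharp(x_p)=d^\sharp(\alpha)$, so $x_p$ maximizes $G^\sharp$.

By Proposition 4.2, $G^\sharp(x)\to\log(1+x)-\chi(\pi)-\alpha x$ for every $x>\varphi$. This limit has a unique maximum, at $(1-\alpha)/\alpha>\varphi$. Concavity then gives $x_p\to(1-\alpha)/\alpha$. Applying Proposition 4.2 with $c=1/x_p$ and $s=1-\alpha$, we obtain
$$
d(\alpha)-d^\sharp(\alpha)\ge G(x_p)-G^\sharp(x_p)=x_p(V-V^\sharp)\sim m(1-\alpha)^{4/3}p^{2/3}.\qquad∎
$$

## Appendix A: On the odds process

### A.1. Proof of (3.8)

By the strong Markov property at $\tau^*$, it suffices to prove the following. Start $\Phi$ at $x_0\in[b,Jb]$, and let $\vartheta$ be a bounded $\mathbb F$-stopping time with $A_\vartheta\le a$. Then
$$
v:=\mathbb E_0\int_0^\vartheta D_t\,dt\le Cn(a).
$$
The bound $v\le1$ is automatic.

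Put $\beta=b+\sqrt p\,(1+b)\ge Jb$ and $\psi(x)=((x-\beta)^+)^2/x$. This function is convex and $C^1$, and $\psi'(x)\le2(x-\beta)^+/x$. For $x>\beta$, Lemma 3.1 gives $k(x)\ge k_0x/b\ge\sigma x/(16\ell(1+b))$. Hence
$$
\sigma x^2\psi''(x)=2\sigma\beta^2/x\le32\ell(1+b)k(x).
$$
For the jump part, convexity gives, for all $x$,
$$
\lambda[q\psi(Jx)-\psi(x)]\le(1+x)\psi'(Jx)\le2\,\frac{1+\beta}\beta\,(Jx-\beta)^+ .
$$
Now $q(Jx-\beta)=x-\beta+p(1+\beta)$, $(x-\beta)^+\le k(x)/c\le\beta k(x)$, and $(1+\beta)/\beta\le2/\sqrt p$. Altogether $\mathcal L\psi\le C(1+\beta)(\ell k+\sqrt p)$. Since $\psi(x_0)=0$,
$$
\mathbb E_0D_\vartheta\psi(\Phi_\vartheta)\le C(1+\beta)(\ell a+\sqrt p\,v).
$$

From $\mathcal Lx=1$ and $\mathcal L1=-1$ we get $\mathbb E_0D_\vartheta\Phi_\vartheta=x_0+v\le\beta+v$ and
$$
(1+\beta)v=\beta-x_0+\mathbb E_0D_\vartheta(\Phi_\vartheta-\beta).
$$
Apply the Cauchy–Schwarz inequality to $(x-\beta)^+=\sqrt{x\psi(x)}$, and use $\beta/(1+\beta)\le r+\sqrt p$. This gives
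$$
\begin{aligned}
v&\le\sqrt p+C\sqrt{(\ell a+\sqrt p\,v)(r+\sqrt p+v)}\\
&\le\sqrt p+C\sqrt{Ka}+C\sqrt{(\ell a+\sqrt p)(v+\sqrt p)} .
\end{aligned}
$$
The last term is at most $v/2+C(\ell a+\sqrt p)$, so $v\le Cn(a)$. ∎

### A.2. Proof of Lemma 4.2

Since $dD_t=-D_{t-}(dB_t+dt)$,
$$
\Lambda_t=1+\int_0^tD_s(c\Phi_s-1)\,ds-\int_0^tD_{s-}\,dB_s. \tag{A.1}
$$

*Times $t\le T$.* We have $\mathbb E_0(1-D_t)^2\le\mathbb E_0(pN_T)^2\le2T^2$. By (2.1), the process $Q_t=cD_t\Phi_t-1$ satisfies
$$
Q_t=y+c(1-D_t)+\mu\int_0^t(1+Q_s)\,dX_s .
$$
Since $|y|\le T$ and $\sigma\le T$, Gronwall's inequality gives $\mathbb E_0Q_t^2\le C\nu^2T^2$. Next,
$$
D_t(c\Phi_t-1)-Y_t=-\nu\int_0^t(1-D_s)\,ds+\nu\int_0^tD_{s-}\,dB_s+\mu\int_0^tQ_s\,dX_s .
$$
Its $L^1$ norm is at most $C\nu(T^2+\sqrt{pT}+T\sqrt{\sigma T})\le C\nu T^2$. By Doob's inequality,
$$
\mathbb E_0\sup_{t\le T}\Bigl|\int_0^t(1-D_{s-})\,dB_s\Bigr|\le C\sqrt{pT^3}.
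$$
So the first term in the lemma is at most $C\nu T^3\le C\ell^2p^{3/4}$.

*Times $t\ge T$.* By (2.1) and $\log(1/q)\ge p$,
$$
\log\frac{1+\Phi_t}{1+\varphi}\ge t+B_t+\mu\int_0^t\Pi_s\,dX_s-\sigma t .
$$
Let $E$ be the event that both $B_t$ and $\mu\int_0^t\Pi_s\,dX_s$ are at least $-(t+T)/8$ for all $t\ge0$. The exponential supermartingale inequality gives
$$
\mathbb P_0(E^c)\le e^{-T/(32p)}+e^{-T/(64\sigma)}=o(p).
$$
On $E$, for all $t\ge T$, the logarithm above is at least $T/3$. Hence $c\Phi_t-1\ge y+c(1+\varphi)T/3\ge T/4$.

Put $\widehat M_t=\int_T^tD_{s-}\,dB_s$ and $z=T/(4p)$. Since $d\langle\widehat M\rangle_t\le pD_t\,dt$, (A.1) gives
$$
\Lambda_T-\Lambda_t\le\widehat M_t-z\langle\widehat M\rangle_t\qquad\text{on }E .
$$
The jumps of $z\widehat M$ lie in $[0,1]$, so $\exp(z\widehat M-z^2\langle\widehat M\rangle)$ is a supermartingale. Therefore
$$
\mathbb E_0\sup_{t\ge T}\bigl(\widehat M_t-z\langle\widehat M\rangle_t\bigr)\le1/z=4p^{3/4}.
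$$
On $E^c$ we use $\Lambda_T-\Lambda_t\le1$. ∎

## Appendix B: Other proofs

*Proof of Lemma 3.1.* On $(0,b)$, (3.1) and (3.2) give $\sigma x^2w''=cx-\lambda\Delta\le cx$. Since $f'(b)=0$, it follows that $f'(x)\le(c/\sigma)\log^+(b/x)$. Thus $1-f(0)\le cb/\sigma$.

The identity $\Delta(0)=0$ says that $f(0)$ equals the mean slope of $f$ on $[0,p/q]$. By concavity this is at most the mean slope on $[0,p]$, so
$$
f(0)\le\frac c\sigma\Bigl(1+\log^+\frac bp\Bigr)\le\frac c\sigma(1+\ell+b).
$$
Adding the two bounds gives $1\le2\ell(1+b)c/\sigma$, that is,
$$
cb\ge\frac{\sigma r}{2\ell}. \tag{B.1}
$$

Next write $x=b-s\in(0,b)$. Equation (3.1) becomes
$$
\sigma x^2w''(x)=k_0-cs+w(x)+\lambda q\,[w(x)-w(Jx)].
$$
The function $w$ is convex and nonincreasing. So the last two terms are nonnegative, and they are at most $sf'(x)$ and $(1+x)f'(x)$, respectively. Therefore
$$
(k_0-cs)^+\le\sigma x^2w''(x)\le k_0-cs+(1+b)f'(x). \tag{B.2}
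$$

Let $s_1=b\min(1/2,\sigma r/8)$ and $g_1=(1+b)f'(b-s_1)$. Integrating the upper bound in (B.2) over $[b-s_1,b]$ gives
$$
g_1\le\frac{4s_1(1+b)}{\sigma b^2}(k_0+g_1)\le\frac{k_0+g_1}2,
$$
so $g_1\le k_0$. Then (B.2) at $s_1$ gives $cs_1\le2k_0$. By (B.1) and $cb\ge1$,
$$
k_0\ge cb\min\Bigl(\frac14,\frac{\sigma r}{16}\Bigr)\ge\frac{\sigma r}{16\ell}.
$$

If $s\le2k_0/c$, the lower bound in (B.2) gives
$$
f'(b-s)\ge f'(b-s/2)\ge\frac{k_0s}{4\sigma b^2}\ge\frac s{64\ell\,b(1+b)} .
$$
If $s>2k_0/c$, the upper bound gives $(1+b)f'(b-s)\ge cs/2\ge s/(2b)$, which is stronger. Integrating,
$$
w(b-s)\ge\frac{s^2}{128\ell\,b(1+b)}=\frac1{128K}\Bigl(\frac s{1+b}\Bigr)^2.\qquad∎
$$

*Proof of (4.1).* Substitute $t=p^{1/3}\nu^{-2/3}s$ and $B_t=p^{2/3}\nu^{-1/3}\widetilde B_s$. Then $\widetilde B$ is a scaled compensated Poisson process with variance $|s|$ and jump size $(p\nu)^{1/3}\to0$. The rescaled intervals exhaust $\mathbb R$.

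On $[-R,R]$, the expected supremum of $\widetilde B_s-s^2/2$ converges to its Brownian counterpart, by the invariance principle and Doob's $L^2$ bound. Outside, the inequality $(x-a)^+\le x^2/(4a)$ on dyadic blocks gives
$$
\mathbb E_0\sup_{|s|\ge R}\Bigl(\widetilde B_s-\frac{s^2}2\Bigr)^+\le C\sum_{j\ge0}\frac{2^jR}{(2^jR)^2}\le\frac CR .
$$
Let $R\to\infty$. ∎

*Proof of Theorem 2.1(i).* The upper bound adapts the ski-rental argument of [9, 11]. Let $I_t=c\int_0^t\Phi_s\,ds$, $\tau_u=\inf\{t:I_t\ge u\}$ and $z(u)=D_{\tau_u}$. Then $\Lambda_t=D_t+\int_0^{I_t}z(u)\,du$, and $z(u)\le D_t$ for $u>I_t$. So $\Lambda_t\ge\int_0^1z(u)\,du$ for every $t$.

On the other hand, $\Lambda_{\tau_u}=z(u)+\int_0^uz(v)\,dv$, and therefore
$$
\int_0^1\frac{e^u}{e-1}\,\Lambda_{\tau_u}\,du=\frac e{e-1}\int_0^1z(u)\,du .
$$
Each $\tau_u$ is an $\mathbb F$-stopping time. Taking expectations gives $f\le\frac e{e-1}f^\sharp$, that is, $\delta\le1/e$.

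For the lower bound, let $\pi>0$ and choose $c=\lambda/\varphi$. The forewarned observer can stop at $0$ if $\lambda T_1>1$, and at $T_1$ otherwise. This gives
$$
f^\sharp(\varphi)\le\mathbb E_0\min(1,\lambda T_1)+q=1-e^{-1}+q .
$$
For an $\mathbb F$-stopping time $\tau$, we have $\Lambda_\tau\ge1_{\{\tau<T_1\}}+\lambda\int_0^{\tau\wedge T_1}L_t\,dt$ and $\mathbb P_0\{T_1\le\tau\}=\lambda\mathbb E_0(\tau\wedge T_1)$. Hence
$$
f(\varphi)\ge1-\int_0^\infty\lambda e^{-\lambda t}\,\mathbb E_0|L_t-1|\,dt\longrightarrow1\qquad\text{as }\mu\to0 .
$$
Thus $\delta(p,\pi)\ge e^{-1}-q$.

For $\pi=0$, waiting for the first shock costs nothing, so $V^\sharp(0)\le V^\sharp(p)$. Since $V(0)=V(p)$, we get $\delta(p,0)\ge\delta(p,p)$. ∎
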